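# On the cost of eliminating strong contraction when deriving arbitrary from saturated conditional independence statements

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence (CI) statements express decomposability in databases, data mining, and probability theory. Gyssens, Niepert, and Van Gucht showed that adding the strong union and strong contraction rules to the semigraphoid axioms yields no new consequences if all premises are saturated. In this paper, we determine what it costs to give up these rules. Counting only inferences with several antecedents, their simulation triples the length and doubles the depth of a derivation. We construct examples showing that both factors are optimal. For tree-like derivations, their simulation can be exponential. We prove that a derivation with $L$ uses of saturated premises can always be replaced by a semigraphoid derivation with at most $L^2$ such uses, and that this is optimal up to a factor of 4. The gap remains quadratic over universes of polynomial size. Finally, we consider arbitrary rules that have at most $k$ antecedents and are derivable in the stronger system. Over saturated premises, they can be eliminated from tree-like derivations at polynomial cost, and the worst-case exponent lies between $\Omega(k/\log^2 k)$ and $k+2$.

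*Keywords:* saturated conditional independence statement, semigraphoid axioms, strong contraction, proof complexity, formula size, lower bound

## 1. Introduction

A *conditional independence (CI) statement* $I(A,B|C)$ asserts that, given $C$, the sets $A$ and $B$ can be treated separately. Depending on the area, it is read as an embedded multivalued dependency [1], a disjunctive association rule [2], or a probabilistic independence [3]. The implication problem is undecidable under the first reading [4] and under the last [5, 6]. In practice, one therefore reasons with a few sound rules, most often the *semigraphoid axioms* [7], called System $\mathcal G$ below.

The situation is much better for *saturated* statements, which mention every element of the universe. For implications among these, Malvestuto [8] and Geiger and Pearl [9] gave a complete system, System $\mathcal S$. Niepert, Gyssens, Sayrafi, and Van Gucht [10] studied System $\mathcal A$, which strengthens System $\mathcal G$ by the rules of *strong union* and *strong contraction*. Gyssens, Niepert, and Van Gucht [11] then proved that Systems $\mathcal A$ and $\mathcal G$ derive the same statements, saturated or not, from saturated premises.

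Their proof replaces each strong contraction by three contractions, and uses one of its antecedents twice. They note that the saturated statement produced in this way is the only possible one, which they take as a sign that the result is tight. This raises the question whether the *cost* of the simulation is tight as well. A semigraphoid derivation need not imitate the given one step by step, so it might be much cheaper. Matúš [12] showed that semigraphoid inferences from general premises can be very long, but we know of no earlier lower bound comparing the two systems on saturated premises.

We answer the question for length, depth, and tree-like size. The simulation in [11] multiplies length by 3 and depth by 2, and no simulation does better (Theorem 2). For tree-like size, it can cause an exponential increase. We reduce this to a quadratic one (Theorem 1), which is optimal up to a factor of 4 (Theorem 2). We then consider all rules with at most $k$ antecedents that are derivable under System $\mathcal A$, still over saturated premises. Eliminating them increases tree-like size only polynomially, but the exponent can be almost linear in $k$ (Theorem 3).

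These results rest on a correspondence between derivations and circuits built from McCarthy's conditional operator [13] (Proposition 2). It differs from the correspondence of Sagiv et al. [14], in which the elements of the universe become propositional variables. Here, the premises become variables, and the elements become partial assignments.

Our upper bounds use the idea of cutting a formula at a central node, which goes back to Spira [15]. Pratt [16] used such decompositions to translate Boolean formulas over all binary connectives into De Morgan formulas, with exponent $\log_3 10>2$. For the conditional operator, we need exponent exactly 2, and must also avoid evaluating undefined variables. Our lower bounds reduce to the theorems of Schnorr [17] and Khrapchenko [18] on parity, and to a pebbling argument of Cook et al. [19] and Wehr [20].

## 2. Preliminaries

All universes are finite, juxtaposition of sets denotes union, and logarithms are in base 2.

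**Definition 1.** A *CI statement* over a universe $S$ is an expression $I(A,B|C)$ with $A,B,C\subseteq S$ pairwise disjoint. It is *saturated* if $ABC=S$. A *saturation* of it is a saturated statement $I(A',B'|C)$ with $A\subseteq A'$ and $B\subseteq B'$.

Figure 1 lists the three inference systems. Sets within one statement are always pairwise disjoint.

| Rule | Form | Systems |
|---|---|---|
| Triviality | $I(A,\emptyset\mid C)$ | $\mathcal A,\mathcal G,\mathcal S$ |
| Symmetry | $I(A,B\mid C)\to I(B,A\mid C)$ | $\mathcal A,\mathcal G,\mathcal S$ |
| Decomposition | $I(A,BD\mid C)\to I(A,B\mid C)$ | $\mathcal A,\mathcal G$ |
| Weak union | $I(A,BD\mid C)\to I(A,B\mid CD)$ | $\mathcal G,\mathcal S$ |
| Strong union | $I(A,B\mid C)\to I(A,B\mid CD)$ | $\mathcal A$ |
| Weak contraction | $I(A,B\mid CD)\ \&\ I(AB,D\mid C)\to I(A,BD\mid C)$ | $\mathcal S$ |
| Contraction | $I(A,B\mid CD)\ \&\ I(A,D\mid C)\to I(A,BD\mid C)$ | $\mathcal A,\mathcal G$ |
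| Strong contraction | $I(A,B\mid C)\ \&\ I(D,E\mid AC)\ \&\ I(D,E\mid BC)\to I(D,E\mid C)$ | $\mathcal A$ |

*Figure 1: The inference rules of Systems $\mathcal A$, $\mathcal G$, and $\mathcal S$.*

We write $\mathcal C\vdash_{\mathcal I}c$ if $c$ is derivable from the set of premises $\mathcal C$ under System $\mathcal I$. Our starting point is the following.

**Proposition 1.** [11] *If $\mathcal C$ consists of saturated statements and $c$ is arbitrary, then $\mathcal C\vdash_{\mathcal A}c$ if and only if $\mathcal C\vdash_{\mathcal G}c$. In that case, some saturation of $c$ is derivable from $\mathcal C$ under System $\mathcal S$.*

We view a derivation as a directed acyclic graph (dag), so that derived statements may be reused.

**Definition 2.** A *join* is an application of a rule with at least two antecedents. The *length* of a derivation is its number of joins. Its *depth* is the largest number of joins on a path. Its *size* is the number of leaves labeled by premises after it has been unfolded into a tree. The minima of these quantities over all derivations of $c$ from $\mathcal C$ under System $\mathcal I$ are denoted by $\mathrm{len}_{\mathcal I}$, $\mathrm{dep}_{\mathcal I}$, and $\mathrm{size}_{\mathcal I}$, with $\mathcal C$ and $c$ left implicit.

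In all three systems, a sequence of one-antecedent steps can be condensed into at most six steps, so little is lost by not counting them.

**Example 1.** The following is the running example of [11], with the elements renamed. Let $S=\{1,\dots,8\}$, with premises $I(1456,278|3)$, $I(14,567|238)$, and $I(24,567|138)$. One-antecedent rules give $I(1,2|38)$, $I(4,5|238)$, and $I(4,5|138)$. Strong contraction then gives $I(4,5|38)$. This derivation has length 1, depth 1, and size 3.

We use two classical results on Boolean circuits with binary AND and OR gates, negations, and constants. The size of a formula is its number of variable occurrences.

* *Schnorr* [17]. A circuit for the parity of $m$ bits has at least $3(m-1)$ binary gates.
* *Khrapchenko* [18]. Let a formula equal 1 on $P$ and 0 on $Q$, where $P,Q\subseteq\{0,1\}^m$ are nonempty. If $e$ pairs in $P\times Q$ have Hamming distance 1, then its size is at least $e^2/(|P||Q|)$. In particular, parity requires size $m^2$.

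## 3. Main results

We first translate derivations into circuits. Next, we prove the upper bounds, and then we construct examples that match them.

Let $\bot$ stand for "undefined." For $f,g,h\in\{0,1,\bot\}$, the *conditional* $[f,g,h]$ equals $g$ if $f=1$, equals $h$ if $f=0$, and equals $\bot$ if $f=\bot$. Put $\neg f=[f,0,1]$, $f\wedge g=[f,g,0]$, and $f\vee g=\neg(\neg f\wedge\neg g)$. The order of arguments matters: $0\wedge\bot=0$, whereas $\bot\wedge0=\bot$. Checking the three values of $f$ gives

$$[f,g,h]=(f\wedge g)\vee(\neg f\wedge h).\tag{1}$$

A *conditional circuit* is built from variables, the constants 0 and 1, negations, and conditionals. It is a *De Morgan circuit* if all its conditionals have the form $f\wedge g$. Its length and depth are the number of conditionals in total and on a longest path, negations not being counted. A *formula* is a tree-shaped circuit, and the size $|F|$ of a circuit $F$ is the size of the formula into which it unfolds. Two formulas are *equivalent* if they agree under all assignments with values in $\{0,1,\bot\}$.

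The *run* of a formula evaluates $[X,Y,Z]$ by first evaluating $X$ and then only the selected branch. The value is $\bot$ precisely if the run reads an undefined variable. How the run continues after reading a variable occurrence depends only on that occurrence and on the value read.

**Definition 3.** We identify a saturated statement $I(A,B|C)$ with the function $S\to\{0,1,\bot\}$ that is 1 on $A$, 0 on $B$, and $\bot$ on $C$. Such a function $f$ *covers* an arbitrary statement $I(A,B|C)$ if $f$ is 1 on $A$, 0 on $B$, and defined everywhere outside $C$.

Circuits act pointwise on these functions.

**Example 2.** If $x_1,x_2,x_3$ are the premises of Example 1, then $[x_1,x_2,x_3]$ is the statement $I(124,567|38)$. It covers the conclusion $I(4,5|38)$.

**Proposition 2.**

1. *A derivation of $c$ from arbitrary statements $c_1,\dots,c_n$ under System $\mathcal A$ yields a conditional circuit $N$ of the same length, depth, and size, such that $N(f_1,\dots,f_n)$ covers $c$ whenever each $f_i$ covers $c_i$. A derivation under System $\mathcal G$ yields a De Morgan circuit with the same properties.*
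2. *If $c_1,\dots,c_n$ are saturated, $N$ is a De Morgan circuit, and $N(c_1,\dots,c_n)$ covers $c$, then $c$ has a derivation from $c_1,\dots,c_n$ under System $\mathcal G$ whose length, depth, and size are at most those of $N$.*

PROOF. For the first part, we translate a premise into a variable, triviality into the constant 1, and symmetry into a negation. Decomposition, weak union, and strong union need no gate, since a function covering the antecedent also covers the consequent. Two rules remain.

* *Contraction.* Let $f$ cover $I(A,D|C)$ and let $g$ cover $I(A,B|CD)$. At a point outside $C$, $f$ is defined. If it equals 1, the point lies outside $D$, so $g$ is defined too. Hence $f\wedge g$ is defined outside $C$. It is 1 on $A$ and 0 on $BD$, so it covers $I(A,BD|C)$.
* *Strong contraction.* Let $f$, $g$, and $h$ cover $I(A,B|C)$, $I(D,E|BC)$, and $I(D,E|AC)$, respectively. Consider a point outside $C$. If $f=1$ there, the point is outside $B$ and $g$ is defined. If $f=0$, it is outside $A$ and $h$ is defined. Both $g$ and $h$ are 1 on $D$ and 0 on $E$, so $[f,g,h]$ covers $I(D,E|C)$.

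For the second part, we derive the saturated statement computed at each gate. Constants and negations are handled by triviality and symmetry. Weak union and symmetry allow us to make a derived function undefined at any additional points.

For a gate $f\wedge g$, let $A$ be the set where $f=g=1$, $B$ the set where $f=1$ and $g=0$, $D$ the set where $f=0$, and $C=S-ABD$. From $g$ we obtain $I(A,B|CD)$, and from $f$ we obtain $I(AB,D|C)$. One weak contraction gives $I(A,BD|C)$, which is $f\wedge g$. Under System $\mathcal G$, this is one contraction, preceded by symmetry and decomposition.

Finally, making the output undefined on the conditioning set of $c$ gives a saturation of $c$. From it, $c$ follows by symmetry and decomposition. ∎

The proof also shows that passing from System $\mathcal G$ to the normal form of Proposition 1 costs nothing. The entire cost lies in removing conditionals. Doing so by (1) can increase size exponentially. The next result avoids this.

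**Proposition 3.** *Every conditional formula of size $L$ is equivalent to a De Morgan formula of size at most $L^2$.*

PROOF. Let $T(F)$ be the least size of a De Morgan formula equivalent to $F$. Then $T(\neg X)=T(X)$ and $T(X\wedge Y)\le T(X)+T(Y)$. By (1),

$$T([X,Y,Z])\le 2T(X)+T(Y)+T(Z).\tag{2}$$

We use induction on $L=|F|$. If $L=0$, then $F$ is constant. If $L=1$, the run either never or always reads the variable $x$, so $F$ is equivalent to a constant, $x$, $\neg x$, $x\wedge0$, or $x\vee1$. Now let $L\ge2$. Using $\neg[X,Y,Z]=[X,\neg Y,\neg Z]$, we move all negations to the leaves.

We first describe how to cut $F$ at a node $v$. Let $F_v$ be the subformula at $v$, and let $F^v\langle U\rangle$ be the result of replacing it by $U$. A proper ancestor $[X,Y,Z]$ of $v$ is *guarding* if $v$ lies in $Y$ or in $Z$. Its *guard* is $X$ in the former case and $\neg X$ in the latter. Let $R^v$ be the conjunction of all guards, from the root downward, or 1 if there are none. Let $P^v\langle U\rangle$ be obtained from $F^v\langle U\rangle$ by replacing each guarding ancestor by its branch toward $v$. Thus, $P^v\langle U\rangle$ contains none of the guards.

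The run of $F$ starts by descending toward $v$, evaluating only the guards. Therefore, under every assignment:

* if $R^v=\bot$, then $F=\bot$;
* if $R^v=0$, then $F^v\langle U\rangle=F$ for all $U$;
* if $R^v=1$, then $F^v\langle U\rangle=P^v\langle U\rangle$ for all $U$, and this value is $\bot$ if $U=\bot$.

It follows that, whenever $F_v$ is equivalent to $[X,Y,Z]$,

$$F\equiv[\,R^v\wedge X,\ P^v\langle Y\rangle,\ F^v\langle Z\rangle\,].\tag{3}$$

Now choose a deepest node $v$ with $|F_v|>L/2$. It is not a leaf, so $F_v=[X,Y,Z]$. Put

$$\alpha=|X|/L,\qquad \beta=|Y|/L,\qquad \gamma=|Z|/L,\qquad \kappa=1-\alpha-\beta-\gamma.$$

All four numbers are at most $1/2$. Since $[X,Y,Z]\equiv[\neg X,Z,Y]$, we may assume $\beta\ge\gamma$. Let $\delta L$ be the total size of the guards of $v$. Then $\delta\le\kappa$. Applying the inductive hypothesis to each guard gives $T(R^v)\le\delta^2L^2$. We shall also use that

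$$2t^2+(1-t)^2+\tfrac14=1+3\left(t-\tfrac16\right)\left(t-\tfrac12\right)\le1\quad\text{for }\tfrac16\le t\le\tfrac12.\tag{4}$$

In the three cases below, the inductive hypothesis is only applied to formulas of size at most $5L/6$.

*Case 1: $\delta\ge1/6$.* Let $u$ be the lowest guarding ancestor of $v$. Write $F_u\equiv[X',Y',Z']$, where $X'$ is the guard and $Y'$ contains $v$, and apply (3) at $u$. The first argument is equivalent to $R^v$. The second contains none of the guards of $v$, so its size is at most $(1-\delta)L$. The third omits $F_v$, so its size is less than $L/2$. By (2) and (4),

$$T(F)/L^2\le2\delta^2+(1-\delta)^2+\tfrac14\le1.$$

*Case 2: $\delta<1/6\le\alpha$.* Applying (3) at $v$ gives

$$T(F)/L^2\le2\delta^2+2\alpha^2+(\kappa+\beta-\delta)^2+(\kappa+\gamma)^2.$$

Since $\kappa+\beta\ge(1-\alpha)/2\ge1/4\ge3\delta/2$, we have $2\delta^2+(\kappa+\beta-\delta)^2\le(\kappa+\beta)^2$. Moreover,

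$$(\kappa+\beta)^2+(\kappa+\gamma)^2\le(\kappa+\beta+\gamma)^2+\kappa^2\le(1-\alpha)^2+\tfrac14.$$

Hence $T(F)/L^2\le2\alpha^2+(1-\alpha)^2+1/4\le1$, by (4).

*Case 3: $\delta<1/6$ and $\alpha<1/6$.* Apply (3) at $v$ with $F_v\equiv[F_v,1,0]$, and bound $T(F_v)$ by (2). This gives

$$\begin{aligned}T(F)/L^2&\le2\delta^2+4\alpha^2+2\beta^2+2\gamma^2+(\kappa-\delta)^2+\kappa^2\\&\le\frac\delta2+\alpha+\beta+\gamma+\frac{\kappa-\delta}2+\frac\kappa2=1,\end{aligned}$$

where the second inequality holds term by term. ∎

We can now state the upper bounds. The first two are implicit in [11].

**Theorem 1.** *Let $\mathcal C$ consist of saturated statements, and let $\mathcal C\vdash_{\mathcal A}c$. Then*

$$\mathrm{len}_{\mathcal G}\le3\,\mathrm{len}_{\mathcal A},\qquad\mathrm{dep}_{\mathcal G}\le2\,\mathrm{dep}_{\mathcal A},\qquad\mathrm{size}_{\mathcal G}\le(\mathrm{size}_{\mathcal A})^2.$$

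PROOF. Each premise covers itself. By Proposition 2(1), an optimal derivation therefore gives a conditional circuit covering $c$. For length and depth, replace each conditional using (1). For size, unfold the circuit and use Proposition 3. Then apply Proposition 2(2). ∎

Lower bounds do not follow directly from the same correspondence, because strong contraction is weaker than a conditional. Its two branches must agree on $D$ and $E$, so it can only choose a branch that is *defined*. We therefore construct premises for which avoiding undefined values already requires computing parity.

**Definition 4.** Let $m\ge2$ and $S_m=\{1,\dots,m\}\times\{0,1\}^m$. For $w\in\{0,1\}^m$, let $\pi_j(w)=w_1\oplus\dots\oplus w_j$, with $\pi_0(w)=0$. The set $\mathcal C_m$ consists of the saturated statements $x_{1,0}$ and $x_{j,b}$, for $2\le j\le m$ and $b\in\{0,1\}$, given by

$$x_{j,b}(i,w)=\begin{cases}\bot&\text{if }i=j-1\text{ and }b\ne\pi_{j-1}(w),\\ \pi_j(w)&\text{if }i=j,\\ w_j\oplus b&\text{otherwise.}\end{cases}$$

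Let $U_i^b=\{(i,w):\pi_i(w)=b\}$ for $1\le i\le m$, and let $U_0^b=\emptyset$. The conclusion is $c_m=I(U_m^1,U_m^0|\emptyset)$.

Observe that $x_{j,b}$ is a saturation of $I(U_j^1,U_j^0|U_{j-1}^{1-b})$.

Let $N$ be a De Morgan circuit in the variables $x_{j,b}$. We call $N$ *correct* at $(i,w)$ if it is defined there and, in case $i=m$, equals $\pi_m(w)$. So $N$ covers $c_m$ if and only if it is correct everywhere. Let $N^*$ be the Boolean circuit obtained by replacing each $x_{j,b}$ by the literal $w_j\oplus b$.

**Lemma 1.** *If $N$ is correct at $(1,w),\dots,(m,w)$, then $N^*(w)=\pi_m(w)$.*

PROOF. Call $x_{j,b}$ *safe* if $b=\pi_{j-1}(w)$. A safe variable has value $\pi_j(w)$ at all points $(i,w)$, and also under the Boolean assignment $x_{j,b}=w_j\oplus b$.

Consider the run of the unfolding of $N$ under this Boolean assignment. Suppose it reads an unsafe variable, and let $x_{j,b}$ be the first one. Then $j\ge2$. The run at the point $(j-1,w)$ is identical up to this moment, and then reads $\bot$, contradicting correctness. So only safe variables are read. The run therefore coincides with the run at $(m,w)$, which returns $\pi_m(w)$. ∎

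**Theorem 2.** *For every $m\ge2$, the derivations of $c_m$ from $\mathcal C_m$ satisfy*

1. $\mathrm{len}_{\mathcal A}=m-1$ *and* $\mathrm{len}_{\mathcal G}=3(m-1)$;
2. $\mathrm{dep}_{\mathcal A}\le\lceil\log m\rceil$ *and* $\mathrm{dep}_{\mathcal G}\ge2\log m$;
3. $\mathrm{size}_{\mathcal A}\le2m-1$ *and* $\mathrm{size}_{\mathcal G}\ge m^2$.

*In particular, if $m$ is a power of 2, the first two bounds of Theorem 1 are attained, and the third is attained up to a factor of 4.*

PROOF. For $0\le i<j\le m$, let $J_{ij}^b=I(U_j^1,U_j^0|U_i^b)$. Symmetry and decomposition give each $J_{j-1,j}^b$ from one premise. Let $i<j<l$. By strong union, we may add $U_i^b$ to the conditioning sets of $J_{jl}^1$ and $J_{jl}^0$. One strong contraction with $J_{ij}^b$ then gives $J_{il}^b$. The sets involved are disjoint, as required.

Deriving $J_{01}^0,J_{02}^0,\dots,J_{0m}^0=c_m$ in this order takes length $m-1$ and size $2m-1$. Recursively halving the intervals instead takes depth $\lceil\log m\rceil$.

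By Proposition 2(1) and Lemma 1, every derivation under System $\mathcal G$ gives a Boolean circuit for the parity of $m$ bits with the same length, depth, and size. Schnorr's bound gives length at least $3(m-1)$. Khrapchenko's bound gives size at least $m^2$, and hence depth at least $2\log m$. The equalities in the first item now follow from Theorem 1. ∎

**Example 3.** Apply the simulation of [11] to the derivation of size $2m-1$ above. The resulting sizes satisfy $s_1=1$ and $s_{j+1}=2s_j+2$, so $s_m=3\cdot2^{m-1}-2$. By Theorems 1 and 2, the optimum lies between $m^2$ and $(2m-1)^2$.

The universe $S_m$ is exponentially large, but the quadratic gap does not depend on this. To *restrict* a statement to $S'\subseteq S$ is to intersect its three sets with $S'$. Restriction preserves saturation and derivations.

**Corollary 1.** *There is a set $S'\subseteq S_m$ with $O(m^3\log m)$ elements such that the restrictions of $\mathcal C_m$ and $c_m$ to $S'$ satisfy $\mathrm{size}_{\mathcal A}\le2m-1$ and $\mathrm{size}_{\mathcal G}\ge m^2/4$.*

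PROOF. Suppose a Boolean formula differs from parity on at most a quarter of $\{0,1\}^m$. Then it is right at both ends of at least $m2^{m-1}-m2^{m-2}=m2^{m-2}$ edges of the cube. By Khrapchenko's bound, its size is at least $(m2^{m-2})^2/2^{2m-2}=m^2/4$. By Lemma 1, every De Morgan formula of size below $m^2/4$ is therefore incorrect on more than a fraction $1/(4m)$ of $S_m$.

Up to equivalence, there are $2^{O(m^2\log m)}$ such formulas. Indeed, variable-free subformulas can be replaced by constants, and every chain of gates with only one nonconstant argument computes one of finitely many unary functions. So $O(m^2)$ gates suffice.

Choose $t$ points of $S_m$ independently and uniformly. A fixed formula of size below $m^2/4$ is correct at all of them with probability at most $e^{-t/(4m)}$. By the union bound, for some $t=O(m^3\log m)$, there is a choice $S'$ on which all these formulas fail. The lower bound follows from Proposition 2(1), and the upper bound is inherited from Theorem 2. ∎

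## 4. Applications

Proposition 1 applies equally to every other rule that is derivable under System $\mathcal A$. We now ask whether the quadratic bound extends to such rules. Call an inference system *$k$-bounded*, for $k\ge2$, if every instance of its rules has at most $k$ antecedents, from which its consequent is derivable under System $\mathcal A$.

Below, a *decision tree* has constant leaves, queries no variable twice on a path, and returns $\bot$ if it queries an undefined variable. Following the runs of a conditional formula, and skipping repeated queries, gives an equivalent decision tree. By (1), a decision tree with $t$ query nodes is equivalent to a De Morgan formula of size $2t$.

**Lemma 2.** *Let $\mathcal R$ be $k$-bounded, let $\mathcal C$ consist of saturated statements, and let $\mathcal C\vdash_{\mathcal R}c$. Then $\mathrm{size}_{\mathcal G}\le(\mathrm{size}_{\mathcal R})^{k+2}$.*

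PROOF. By Proposition 2(1), every rule instance has a decision tree that turns functions covering its antecedents into one covering its consequent. So a derivation of size $L$ gives a formula $F$ of size $L$ that covers $c$, and whose gates are decision trees with at most $k$ arguments. Define $T$ as in the proof of Proposition 3. By Proposition 2(2), it suffices to prove $T(F)\le L^{k+2}$ for all formulas with such gates. We use induction, the case $L\le1$ being as before.

For $L\ge2$, choose a deepest node $v$ with $|F_v|>L/2$. For each proper ancestor of $v$, form a guard from its decision tree. To do so, replace each query of the child toward $v$ by a leaf 1, and relabel the remaining original leaves with 0. This guard has only the other children as arguments. If $R$ is the conjunction of the guards from the root downward, then, as in (3),

$$F\equiv[\,R\wedge F_v,\ F^v\langle1\rangle,\ F^v\langle0\rangle\,].$$

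Let $M=(L/2)^{k+2}$. The guards have total size at most $L/2$, so $T(R)\le M$. Both formulas $F^v\langle b\rangle$ and all children of $v$ have size at most $L/2$, so $T$ is at most $M$ on each of them. The decision tree at $v$ has at most $2^k-1$ query nodes, whence $T(F_v)\le2(2^k-1)M$. By (2),

$$T(F)\le\bigl(2+4(2^k-1)+2\bigr)M=L^{k+2}.\qquad∎$$

For the lower bound, let $H$ be a dag with node set $V$ and a single sink $z$. In the *pebble game*, a pebble may be placed on a node all of whose predecessors carry pebbles, and may be removed at any time. Let $\mathrm{peb}(H)$ be the least number of pebbles needed to pebble $z$, starting from the empty configuration. Paul, Tarjan, and Celoni [21] showed that, for all large $n$, there is such a dag with at most $n$ nodes, indegree at most 2, and $\mathrm{peb}(H)=\Omega(n/\log n)$.

Let $S_H=\{0,1\}^V$. For $v\in V$, let $e_v$ be the saturated statement $w\mapsto w_v$. For each assignment $a$ of bits to the predecessors of $v$, let $x_{v,a}$ equal $e_v$ at the points extending $a$, and $\bot$ elsewhere. Let $\mathcal C_H$ consist of all $x_{v,a}$, and let $c_H=e_z$.

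One computes $e_v$ by testing $e_u$ for each predecessor $u$ and selecting the appropriate $x_{v,a}$. By (1) and Proposition 2(2), $\mathcal C_H\vdash_{\mathcal G}c_H$, with length $O(|V|)$ if the indegree is bounded.

The next lemma is Wehr's bound for thrifty branching programs [20, Theorem 1], which extends [19], transferred to our setting. We include the argument for completeness.

**Lemma 3.** *Every derivation of $c_H$ from $\mathcal C_H$ under System $\mathcal G$ has size at least $2^{\mathrm{peb}(H)-1}$.*

PROOF. Let $p=\mathrm{peb}(H)$, and let $F$ be a De Morgan formula covering $c_H$. Let $\ell_1,\dots,\ell_r$ be the variable occurrences visited by its run at $w$. Each is some $x_{v,a}$ that is defined at $w$, and we say that it *reads* $v$. The run reads $z$, since flipping $w_z$ changes the output. Before reading $v$, it has read every predecessor $u$ of $v$. Otherwise, after flipping $w_u$, the run would arrive at the same occurrence and find it undefined.

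Let $Q_t$ consist of the nodes $u$ such that, within $\ell_t,\dots,\ell_r$, a successor of $u$ is read before any reading of $u$. Then $Q_1=\emptyset$. If $\ell_t$ reads $v_t$, then $Q_t$ contains all predecessors of $v_t$, and $Q_{t+1}\subseteq Q_t\cup\{v_t\}$. So $Q_1,\ Q_1\cup\{v_1\},\ Q_2,\dots$ describes a pebbling that reaches $z$. Hence $|Q_t|\ge p-1$ for some $t$.

Given the occurrence $\ell_t$, we can recover $w$ from $|V|-p+1$ bits by replaying the run from there. Each occurrence $x_{v,a}$ reveals the values of the predecessors of $v$. If $w_v$ is not yet known, we spend one bit on it. At the end, we spend one bit on each node that is still unknown. No bit is spent on a node of $Q_t$. Therefore $2^{|V|}\le|F|\,2^{|V|-p+1}$, and Proposition 2(1) completes the proof. ∎

Let $H^+$ arise from $H$ by giving each node a new source as an additional predecessor. Let $H_0$ be a single node. Let $H_{d+1}$ arise from $H^+$ by identifying each new source with the sink of its own copy of $H_d$.

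**Lemma 4.** $\mathrm{peb}(H_d)\ge d\,(\mathrm{peb}(H)-1)+1$.

PROOF. Let $p=\mathrm{peb}(H)$ and $q=\mathrm{peb}(H_d)$. As $\mathrm{peb}(H_0)=1$, it suffices to show that every pebbling of $H_{d+1}$ uses at least $q+p-1$ pebbles. The *block* of a node $v$ of $H$ consists of $v$ and its copy of $H_d$. Call a moment *critical* if one of these copies carries at least $q$ pebbles.

The pebbling induces a pebbling of $H$, so at some moment $t$ there are $p$ pebbled nodes of $H$. Pebbling any of them from an empty block requires pebbling the sink of its copy, and thus passes through a critical moment. Consequently, there is a last critical moment $t'\le t$, and none of these $p$ blocks is empty at $t'$. At that moment, one block carries at least $q$ pebbles, and at least $p-1$ other blocks are nonempty. ∎

Combining Lemmas 2, 3, and 4, we obtain the following.

**Theorem 3.** *For every $k$-bounded system $\mathcal R$, derivations from saturated premises satisfy $\mathrm{size}_{\mathcal G}\le(\mathrm{size}_{\mathcal R})^{k+2}$. Conversely, there is $\varepsilon>0$ such that, for all sufficiently large $k$, some $k$-bounded system $\mathcal R$, consisting of System $\mathcal G$ and one additional rule, has the following property. For every $d\ge1$, there are saturated premises and a conclusion with*

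$$\mathrm{size}_{\mathcal R}\le k^d\qquad\text{and}\qquad\mathrm{size}_{\mathcal G}\ge(k^d)^{\varepsilon k/\log^2k}.$$

PROOF. The upper bound is Lemma 2. For the converse, take $H$ with at most $k/9$ nodes, indegree at most 2, and $p=\mathrm{peb}(H)=\Omega(k/\log k)$. Each node of $H$ contributes at most eight statements to $\mathcal C_{H^+}$, and each new source contributes one. So $|\mathcal C_{H^+}|\le k$.

Form a rule $\rho$ from the implication $\mathcal C_{H^+}\to c_{H^+}$ by replacing each element $t\in S_{H^+}$ by a set variable $X_t$. Substituting disjoint sets for elements preserves derivations, so every instance of $\rho$ is derivable under System $\mathcal G$. It is then also derivable under System $\mathcal A$, where weak union follows from decomposition and strong union. Let $\mathcal R$ be System $\mathcal G$ together with $\rho$.

Now consider $\mathcal C_{H_d}$ and $c_{H_d}$. For each copy of $H^+$ used in building $H_d$, instantiate $X_t$ as the set of $w\in S_{H_d}$ whose restriction to that copy is $t$. The antecedents of this instance are members of $\mathcal C_{H_d}$ and the statements $e_u$ for the sources $u$ of the copy. Its consequent is $e_z$ for the sink $z$ of the copy. Each such $u$ is either a source of $H_d$, in which case $e_u$ is a premise, or the sink of a copy one level lower.

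These instances form a derivation tree of $c_{H_d}$ with depth $d$ and branching at most $k$, so $\mathrm{size}_{\mathcal R}\le k^d$. By Lemmas 3 and 4,

$$\mathrm{size}_{\mathcal G}\ge2^{d(p-1)}=(k^d)^{(p-1)/\log k}.\qquad∎$$

Applying Lemmas 2 and 3 directly to the dags of [21] shows that no fixed $k$-bounded system can make up for the reuse of derived statements. This parallels the separation of tree-like from general resolution in [22].

**Corollary 2.** *For all large $n$, there are $O(n)$ saturated premises and a conclusion with $\mathrm{len}_{\mathcal G}=O(n)$, for which every derivation under every $k$-bounded system has size $2^{\Omega(n/(k\log n))}$.*

The universes in this section are exponentially large in the number of nodes. For Corollary 2, a nearly exponential universe is unavoidable, because $\mathrm{size}_{\mathcal G}\le2|S|$ for every statement $I(A,B|C)$ derivable from saturated premises. To see this, take a decision tree covering it, and bypass each query at which all arriving points of $S-C$ take the same branch. At most $|S|$ query nodes remain, and Proposition 2(2) applies.

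## 5. Conclusions and future work

For saturated premises, the semigraphoid axioms derive everything that System $\mathcal A$ derives. We showed that the worst-case price is exactly a factor of 3 in length, exactly a factor of 2 in depth, and quadratic in tree-like size. The simulation of [11] is thus optimal for the first two measures, and can be improved exponentially for the third. For other $k$-bounded systems, the price in size remains polynomial, but no exponent works for all $k$.

Three questions remain open. The best asymptotic constant in the quadratic bound lies between $1/4$ and 1. The worst exponent for $k$-bounded systems is determined only up to a factor of $O(\log^2k)$. Finally, the conclusion $c_m$ in Theorem 2 is unsaturated, and we do not know whether the same gaps occur when the conclusion is saturated as well.
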